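# Oracle estimation and selection of random effects when the number of variance parameters is nearly the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian linear mixed effects models in which the covariance matrix depends linearly on $p$ parameters. The optimal weights for estimating these parameters involve the unknown covariance matrix itself. We show that a crude proxy matrix can take its place at no first-order cost. Suppose that the proxy is correct within a factor $\kappa$, and that a leverage index of the design stays below a fixed negative power of $\log(n\kappa)$ on the segment between the proxy and the truth. We construct a randomized polynomial-time estimate for which each linear combination of the parameters differs from the oracle estimate by a negligible fraction of the Cramér–Rao standard error. In regular designs the index has order $p/n$, so $p$ can be as large as $n$ divided by a power of $\log n$. No independent subjects are needed. We deduce asymptotic normality, consistency in relative operator norm, and exact selection of random effects at the oracle threshold. Restricted maximum likelihood does not share these properties: for each $b\in(3/4,1)$ we give a design with $p\asymp n^b$ in which it declares a null random effect significant with probability tending to one.

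*Key words:* Linear mixed effects models, MINQUE, oracle property, proxy matrix, REML, variable selection.

## 1. Introduction

A random effect belongs in a mixed effects model when its variance is positive. Deciding this for many candidate effects is difficult because the problem is circular. Efficient estimation of one variance requires weighting the data by their covariance matrix, and that matrix depends on all the other variances and covariances.

Bondell, Krishna and Ghosh (2010) and Ibrahim et al. (2011) select random effects by penalized likelihood in fixed dimension. Fan and Li (2012) avoid the circularity by substituting a prespecified proxy for the covariance matrix, and they prove selection consistency in high dimensions. Their argument for the proxy is that the error accumulated in estimating many covariance parameters can exceed the cost of using wrong weights. Proxy and moment methods are developed further by Li, Cai and Li (2022) and Chen, Wang and Yu (2026). This leaves open whether the trade-off is real. With many variance parameters, can each one be estimated as precisely as if the true weights were known?

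For fixed $p$ the answer is classical. Iterating the minimum norm quadratic unbiased estimate (MINQUE) of Rao (1971) is asymptotically efficient under regularity conditions [Anderson (1973), Brown (1976)], and so is restricted maximum likelihood (REML) [Cressie and Lahiri (1993), Jiang (1996)]. Dicker and Erdogdu (2017) give finite-sample results for two variance components, and Shedden and Ekvall (2026) study score-based intervals.

Results for growing dimension generally rely on replication. Portnoy (1988) obtains normality of maximum likelihood estimates in exponential families when $p^2/n\to0$. Zwiernik, Uhler and Richards (2017) treat linear covariance models with more independent vectors than coordinates. Koltchinskii and Zhilova (2021) estimate smooth functionals efficiently from $n$ independent normal vectors of dimension up to $n^b$, $b<1$, by iterated bias reduction. With independent replicates one can also learn the weights on part of the sample [Schick (1986)]. That device is generally unavailable for crossed effects or for error contrasts, which form one dependent vector. Indeed, a single normal vector with unrestricted unknown covariance cannot be split into independent informative parts [Dharamshi et al. (2024)].

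In this paper we show that the trade-off disappears when the leverage of the design is polylogarithmically small. Our estimate matches, for each linear combination of the parameters, the oracle that uses the true covariance matrix as its weight. This is much more than a bound on a global loss. An error of the optimal order $p$ in Kullback–Leibler divergence still allows one variance to be wrong by $\sqrt p$ standard errors, and selection is decided by such individual errors. We show that REML does make large individual errors once $p$ exceeds $n^{3/4}$ by a power of $n$. To our knowledge, no earlier estimate was known to be efficient in general linear covariance models from one observation with $p$ nearly proportional to $n$.

The construction learns the weights from noisy copies of the response, as in randomized inference and data fission [Tian and Taylor (2018), Leiner et al. (2025)]. A form of Stein's (1981) identity shows that the bias caused by reusing the data is exactly linear in the unknown covariance matrix. The bias can therefore be estimated in the same way as the covariance matrix. Repeating this gives a telescoping series whose error is a martingale plus a geometrically small remainder. Related products of random operators appear in the decorrelation method of Deshpande et al. (2018) and the stochastic Neumann series of Agarwal, Bullins and Hazan (2017). We tighten the proxy by a factor of two at a time, in the spirit of Kamath et al. (2019).

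Section 2 describes the estimate and its oracle property. Section 3 treats selection and the failure of REML. Section 4 gives examples, Section 5 contains a discussion, and Section 6 contains the proofs.

## 2. Estimating variance parameters with a proxy matrix

Consider the model

$$y=X\beta+Z\gamma+\varepsilon,\qquad \gamma\sim N(0,\mathcal G),\quad \varepsilon\sim N(0,\sigma^2I),$$

where $y\in\mathbb R^n$, $n\ge2$, and $\gamma$ and $\varepsilon$ are independent. The matrices $X$ and $Z$ are fixed, $\operatorname{rank}X<n$, and $\beta$ is arbitrary. We assume that $(\mathcal G,\sigma^2)$ is an affine function of $\theta\in\mathbb R^p$. This includes $\mathcal G=\operatorname{diag}(G,\ldots,G)$ with $G$ diagonal or unstructured, as well as crossed and nested effects.

### 2.1. The oracle estimate

Following Patterson and Thompson (1971), let $w=A^Ty$, where the columns of $A$ form an orthonormal basis of the orthogonal complement of the range of $X$. Then

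$$w\sim N(0,V^*),\qquad V^*=V(\theta^*),\qquad V(\theta)=Q_0+\sum_{k=1}^p\theta_kQ_k ,$$

with known symmetric matrices $Q_k$. We assume that $Q_1,\ldots,Q_p$ are linearly independent, and write $\mathcal L$ for their span.

We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $M\succ0$ and a square matrix $S$, put

$$\|S\|_M=\|M^{-1/2}SM^{-1/2}\|_F,\qquad |S|_M=\|M^{-1/2}SM^{-1/2}\|.$$

Let $\langle\cdot,\cdot\rangle_M$ be the inner product of the first norm, and let $P_M$ be the corresponding orthogonal projection onto $\mathcal L$.

The MINQUE with fixed weight $M$ is $Q_0+P_M(ww^T-Q_0)$. It is unbiased for every $M$. The *oracle estimate* uses the true weight:

$$V(\theta^{\rm or})=Q_0+P_{V^*}(ww^T-Q_0).$$

Its covariance matrix is the inverse of the Fisher information $\mathcal I(V^*)$, where $\mathcal I(V)_{kl}=\frac12\langle Q_k,Q_l\rangle_V$. Thus $c^T\theta^{\rm or}$ attains the Cramér–Rao standard error

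$$\operatorname{se}(c)=\{c^T\mathcal I(V^*)^{-1}c\}^{1/2}.$$

Our results depend on the design through the *leverage*

$$h(M)=\Big\|\sum_{k=1}^p\big(M^{-1/2}H_kM^{-1/2}\big)^2\Big\|,$$

where $H_1,\ldots,H_p$ is any $\langle\cdot,\cdot\rangle_M$-orthonormal basis of $\mathcal L$. The sum has trace $p$, so $h(M)\ge p/n$. If all the matrices are diagonal, $h(M)$ is the largest hat value in the weighted regression of the squared responses.

### 2.2. The procedure

The inputs are a nonrandom proxy $M_0\succ0$, a bound $\kappa\ge1$ on its inaccuracy, and numbers $\alpha,\delta\in(0,1)$. For a large absolute constant $C_0$, set

$$L=\Big\lceil C_0\log\frac{n\kappa}{\alpha\delta}\Big\rceil,\qquad \Lambda=L^{10}/\alpha^2,\qquad B=\lceil\Lambda^3\rceil,$$

and let $V_0=Q_0+P_{M_0}(M_0-Q_0)$.

The procedure sees $w$ only through a sequence of *copies* $x_j=w+\xi_j$. A copy is *drawn with $M$* if $\xi_j$ is newly generated from $N(0,\Omega_j)$, where $\Omega_j=\Lambda M$. The matrix $M$ may depend on earlier copies. To the $j$th copy we attach the vector

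$$u_j=\sum_{i<j}\Omega_i^{-1}(x_i-x_j).$$

Let $\mathcal F_j$ be the $\sigma$-field generated by $x_1,\ldots,x_j$.

**Lemma 1.** *If the vector $m$ and the matrices $\Omega_j,\Omega_{j+1}$ are $\mathcal F_{j-1}$-measurable, then*

$$E\{(x_j-V^*u_j)(x_{j+1}-m)^T\mid\mathcal F_{j-1}\}=V^*.$$

This equation is linear in $V^*$, and it holds whatever has been learned from the earlier copies. We solve it as follows.

**Sweep$(M,m)$.** For $i=1,\ldots,L$, draw two successive copies $x,x'$ with $M$, and let $u$ be the vector attached to $x$. Define a matrix $S_i\in\mathcal L$ and a linear operator $\mathcal T_i$ on $\mathcal L$ by

$$S_i=P_M\{(x-V_0u)(x'-m)^T-V_0\},\qquad \mathcal T_i(H)=P_M\{Hu(x'-m)^T\}.$$

Let $\Pi_0$ be the identity and $\Pi_i=-\Pi_{i-1}\mathcal T_i$. Return $V_0+\sum_{i=1}^L\Pi_{i-1}S_i$.

To see what a sweep does, put $U_i=P_M\{(x-V^*u)(x'-m)^T-V^*\}$. Then $S_i=U_i+(I+\mathcal T_i)(V^*-V_0)$. Since $\Pi_{i-1}(I+\mathcal T_i)=\Pi_{i-1}-\Pi_i$,

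$$\text{Sweep}(M,m)-V^*=\sum_{i=1}^L\Pi_{i-1}U_i-\Pi_L(V^*-V_0).\tag{1}$$

The operator $\Pi_{i-1}$ is determined before the copies in $U_i$ are drawn. By Lemma 1, each term of the sum therefore has conditional mean zero.

The estimate is computed in three steps. Start with $m_0=0$, and carry out Steps 1 and 2 for $t=0,\ldots,L-1$.

1. Compute $V'=\text{Sweep}(M_t,m_t)$ and set $M_{t+1}=V'+2^{-t-1}(M_0-V')$.
2. Draw one copy with $M_t$, and let $u$ be its attached vector. Then compute a new sweep $V''=\text{Sweep}(M_t,m_t)$ and set $m_{t+1}=V''u$.
3. After the last stage, run $\text{Sweep}(M_L,m_L)$ $B$ times with independent noise. Each repetition continues the sequence of copies from Steps 1 and 2 and ignores the other repetitions. Let $\widehat V=V(\widehat\theta)$ be the average.

If some $M_t$ is not positive definite, stop and return $V_0$.

Step 2 estimates the part of $w$ that was revealed while $M_{t+1}$ was being learned. It is essential that this estimate is computed after $M_{t+1}$ has been fixed.

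### 2.3. Oracle property

**Condition 1.** (A) $V^*\preceq M_0\preceq\kappa V^*$.

(B) $h(M)\le h$ for every $M$ on the line segment joining $V^*$ and $M_0$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that Condition 1 holds with $h\le\alpha^8L^{-48}$. Then for each fixed $c\in\mathbb R^p$, with probability at least $1-\delta$,*

$$|c^T(\widehat\theta-\theta^{\rm or})|\le\alpha\operatorname{se}(c)\tag{2}$$

*and*

$$|\widehat V-V^*|_{V^*}\le\alpha^{-2}L^{12}\sqrt{h(V^*)}.\tag{3}$$

The estimate does not depend on $c$. Since $\delta$ enters only through $L$, a union bound makes (2) simultaneous over polynomially many vectors $c$. The matrix $\mathcal G$ may be singular, as it is whenever some candidate effects are null.

For fixed $\alpha$, bound (3) is within logarithmic factors of the oracle's error, because $E|V(\theta^{\rm or})-V^*|_{V^*}^2\ge2h(V^*)$.

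The procedure uses $O(L^2+BL)$ copies and only linear algebra. The hypothesis implies $\Lambda^4\le1/h\le n$, so the number of arithmetic operations and normal variates is polynomial in $n$.

### 2.4. Choice of the proxy matrix

Suppose that $\sigma^2$ lies in a known interval $[\sigma_0^2,\sigma_1^2]$ with $\sigma_0>0$, and that $\mathcal M\succeq\sigma^{-2}\mathcal G$, as in Condition 3(C) of Fan and Li (2012). Then Condition 1(A) holds with

$$M_0=\sigma_1^2A^T(I+Z\mathcal MZ^T)A,\qquad \kappa=(\sigma_1/\sigma_0)^2(1+\|Z\mathcal MZ^T\|).$$

Only $\log\kappa$ enters the required bound on $h$, so the proxy may be wrong by a power of $n$. The next lemma helps in checking Condition 1(B).

**Lemma 2.** (a) *If $V\preceq M\preceq\kappa V$, then $h(M)\le\kappa^2h(V)$.*

(b) *$h(I)\le\|\sum_{k=1}^pQ_k^2\|/\lambda$, where $\lambda$ is the smallest eigenvalue of $(\operatorname{tr}Q_kQ_l)_{k,l=1}^p$.*

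(c) *Suppose that $M,Q_1,\ldots,Q_p$ are block diagonal with common blocks of size at most $\nu$. Suppose also that the blocks fall into classes with at least $R$ members, within which each of these matrices has equal blocks. Then $h(M)\le(\nu+1)/(2R)$.*

By part (a), when $\kappa$ is at most a power of $\log n$, it is enough that $h(V^*)$ be polylogarithmically small.

## 3. Identifying important random effects

### 3.1. Selection consistency

Let $\theta_1,\ldots,\theta_q$ be the variances of the candidate random effects. The other coordinates, such as covariances and $\sigma^2$, are nuisance parameters. Write $\mathfrak M_0=\{k\le q:\theta_k^*>0\}$ and $s=|\mathfrak M_0|$. Let $\widehat{\operatorname{se}}$ be the standard error computed with $\widehat V$ in place of $V^*$, and let $e_k$ be the $k$th coordinate vector. For any sequence $a_n\to\infty$ with $a_n\le\sqrt{\log n}$, define

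$$\widehat{\mathfrak M}=\{k\le q:\widehat\theta_k>(\sqrt{2\log q}+a_n)\,\widehat{\operatorname{se}}(e_k)\}.\tag{4}$$

**Theorem 2.** *Consider a sequence of models with $n\to\infty$ that satisfies Condition 1 with $h\{\log(n\kappa)\}^{49}\to0$. Take $\alpha=\{\log(n\kappa)\}^{-1/8}$ and $\delta=n^{-2}$.*

(a) *For any sequence of nonzero vectors $c$, the ratio $c^T(\widehat\theta-\theta^*)/\widehat{\operatorname{se}}(c)$ converges in distribution to $N(0,1)$.*

(b) *If*

$$\theta_k^*\ge(\sqrt{2\log q}+\sqrt{2\log s}+2a_n)\operatorname{se}(e_k)\quad\text{for all }k\in\mathfrak M_0,$$

*then $P(\widehat{\mathfrak M}=\mathfrak M_0)\to1$.*

No sparsity or irrepresentable condition is imposed. To first order, the signal strength in (b) is the boundary for exact recovery from $q$ independent normal estimates with the oracle standard errors; see Butucea et al. (2018).

### 3.2. Failure of REML

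One might expect REML to satisfy Theorem 2. It does not, even with independent observations and bounded variances.

Take one observation per subject, no fixed effects, known $\sigma^2=1$, and $G=\operatorname{diag}(\theta_1,\ldots,\theta_q)$. For each $k<q$, there are $R$ subjects with covariate vector $e_k$ and $R$ subjects with covariate vector $(e_k+e_q)/\sqrt3$. Thus $p=q$ and $n=2R(q-1)$. Let $\theta_k^*=1$ for $k<q$ and $\theta_q^*=0$.

**Theorem 3.** *In this model let $q\asymp n^b$, where $3/4<b<1$. Then the assumptions of Theorem 2 hold with $M_0=2I$, and $\operatorname{se}(e_q)=\sqrt{80/n}$. Every global maximizer $\widetilde\theta$ of the restricted likelihood over $[0,\infty)^q$ satisfies*

$$\widetilde\theta_q=\Big\{\frac{448}{625}+o_p(1)\Big\}R^{-2}.$$

*Hence $\widetilde\theta_q/\operatorname{se}(e_q)$ grows like $n^{2b-3/2}$, and rule (4) applied to REML selects the null effect $q$ with probability tending to one.*

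The accumulation of estimation error that concerned Fan and Li (2012) is therefore real for REML. Theorem 2 shows that it can be removed without giving up the efficient weights.

## 4. Examples

For simplicity, neither example has fixed effects.

**Example 1 (many crossed factors).** Each of $q$ factors partitions the observations into pairs, and no pair occurs in two factors. The members of a pair in factor $k$ share an independent $N(0,\theta_k)$ effect. Then

$$V=\sigma^2I+\sum_{k=1}^q\theta_k(I+T_k),$$

where $T_k$ is the permutation matrix that exchanges the members of each pair. The matrices $I,T_1,\ldots,T_q$ are orthogonal in the trace inner product, and each has square $I$. Hence $h(I)=p/n$, with $p=q+1$.

Suppose that $\sigma^2\ge1$ and $\sigma^2+2\sum_k\theta_k\le\kappa$. By Lemma 2(a), Condition 1 holds with $M_0=\kappa I$ and $h=\kappa^2p/n$. For bounded $\kappa$, Theorem 2 applies whenever $p=o\{n/(\log n)^{49}\}$. If the pairs form a connected graph, the design has no independent groups of observations.

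**Example 2 (longitudinal data).** Suppose that each subject has at most $\nu$ observations and that each design matrix $Z_i$ is shared by at least $R$ subjects. Use the proxy of Section 2.4 with $\mathcal M$ a multiple of the identity. By Lemma 2(c), Condition 1(B) holds with $h=(\nu+1)/(2R)$, whatever the size, rank or conditioning of $G$.

## 5. Discussion

Under a small leverage condition, a proxy matrix is needed only as a starting point. It has no first-order effect on the estimation or selection of random effects.

The results have several limits. Normality is used in Lemma 1. The leverage condition forces $p<n$, although the dimension of $\gamma$ is unrestricted, so we do not cover the exponentially many candidate effects that Fan and Li (2012) allow under sparsity. The condition is also imposed on a whole segment, and we do not know whether small leverage at $V^*$ alone suffices when $\kappa$ is large. Finally, the logarithmic exponents are large and have not been optimized. The stated tuning establishes what is attainable and is not a recommendation for moderate sample sizes.

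## 6. Proofs

Throughout, $C$ denotes an absolute constant that does not depend on $C_0$. Since $L\ge C_0\log2$, we may assume that $L$ exceeds any given absolute constant.

For invertible $T$, the procedure is equivariant under $w\mapsto Tw$. Covariance matrices and elements of $\mathcal L$ transform as $S\mapsto TST^T$, and attached vectors transform as $u\mapsto T^{-T}u$. We may therefore choose coordinates in which a given positive definite matrix is the identity.

### 6.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $W_j=\sum_{i\le j}\Omega_i^{-1}$. Each $\Omega_i$ is a function of earlier copies. As a function of $w$, the joint density of $(w,x_1,\ldots,x_j)$ is therefore proportional to

$$\exp\Big\{-\tfrac12w^TV^{*-1}w-\tfrac12\sum_{i\le j}(x_i-w)^T\Omega_i^{-1}(x_i-w)\Big\}.$$

Hence $w\mid\mathcal F_j\sim N(\mu_j,\Gamma_j)$, where

$$\Gamma_j^{-1}=V^{*-1}+W_j,\qquad \mu_j=\Gamma_j\sum_{i\le j}\Omega_i^{-1}x_i.$$

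It follows that $u_j=\Gamma_{j-1}^{-1}\mu_{j-1}-W_{j-1}x_j$, and so

$$x_j-V^*u_j=(I+V^*W_{j-1})(x_j-\mu_{j-1}).\tag{5}$$

Given $\mathcal F_{j-1}$, this vector has mean zero. Its covariance with $x_{j+1}$ is $(I+V^*W_{j-1})\Gamma_{j-1}=V^*$. ∎

We also record the usual normal updating formula. Given $\mathcal F_{j-1}$,

$$\mu_j-\mu_{j-1}\sim N(0,\Gamma_{j-1}-\Gamma_j),\qquad \Gamma_{j-1}-\Gamma_j\preceq\Gamma_{j-1}\Omega_j^{-1}\Gamma_{j-1}.\tag{6}$$

*Proof of Lemma 2.* The number $h(M)$ is the supremum, over $a^TMa\le1$, of the squared Hilbert–Schmidt norm of the map $H\mapsto M^{-1/2}Ha$ on $(\mathcal L,\|\cdot\|_M)$.

Part (a) follows from the inequalities $\|M^{-1/2}Ha\|\le\|V^{-1/2}Ha\|$, $\|H\|_V\le\kappa\|H\|_M$ and $a^TVa\le a^TMa$.

Part (b) holds because the inverse of the map $\theta\mapsto\sum_k\theta_kQ_k$ has norm $\lambda^{-1/2}$.

For (c), enlarge $\mathcal L$ to all symmetric matrices with the stated block structure. This cannot decrease the Hilbert–Schmidt norm, and we may then take $M=I$. The squares of an orthonormal basis of the symmetric $\nu\times\nu$ matrices sum to $\frac{\nu+1}2I$. Repeating a block $R$ times and normalizing divides this by $R$. ∎

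### 6.2. Auxiliary lemmas

Write $[\,\zeta\,]=(E|\zeta|^L)^{1/L}$ for a real random variable $\zeta$. Markov's inequality gives

$$P(|\zeta|>e[\,\zeta\,])\le e^{-L}.\tag{7}$$

We use the following inequality of Tropp (2012). Let $\Xi$ be a $d_1\times d_2$ matrix with centered jointly normal entries, and let $v^2=\max(\|E\Xi\Xi^T\|,\|E\Xi^T\Xi\|)$. Then $P(\|\Xi\|\ge x)\le(d_1+d_2)e^{-x^2/(2v^2)}$. All our matrices have $d_1+d_2\le2n^2\le e^L$, so

$$[\,\|\Xi\|\,]\le C\sqrt L\,v.\tag{8}$$

We also use two standard moment bounds. If $\zeta$ is a centered normal vector with covariance at most $r^2I$ and $S$ is fixed, then

$$[\,\|S\zeta\|\,]\le C\sqrt L\,r\|S\|_F,\qquad [\,\zeta^TS\zeta-E\zeta^TS\zeta\,]\le CLr^2\|S\|_F.\tag{9}$$

Let $H_1,\ldots,H_p$ be an orthonormal basis of $(\mathcal L,\|\cdot\|_M)$. Define two seminorms by

$$g_M(a)=\sup_K\|M^{-1/2}Ka\|,$$

$$f_M(a)=\sup_K\Big(\sum_k\|M^{-1/2}KM^{-1}H_ka\|^2\Big)^{1/2}+\sqrt{h(M)}\,g_M(a),$$

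where the suprema are over $K\in\mathcal L$ with $\|K\|_M\le1$. When $M=I$, put $\Psi_a=(H_1a,\ldots,H_pa)$. Then $g_I(a)=\|\Psi_a\|$, and the first term of $f_I(a)$ is $\sup_K\|K\Psi_a\|_F$.

**Lemma 3.** *If $|M-\bar M|_{\bar M}\le\eta\le1/2$, then $h(M)\le9h(\bar M)$, and for all $a$,*

$$g_M(a)\le Cg_{\bar M}(a),\qquad f_M(a)\le C\{f_{\bar M}(a)+\eta g_{\bar M}(a)\}.$$

*Proof.* The first claim follows from Lemma 2(a) and the invariance of $h$ under scaling. Take $\bar M=I$. The two norms on $\mathcal L$ agree within a factor of two, which gives the bound on $g_M$. For the same reason, the first term of $f_M(a)$ is at most $C\sup_K\|KM^{-1}\Psi_a\|_F$, with the supremum over $K\in\mathcal L$, $\|K\|_F\le1$. Finally, $\|K(M^{-1}-I)\Psi_a\|_F\le2\eta\|\Psi_a\|$. ∎

For a linear map $\mathcal A$ from $\mathcal L$ to matrices with at most $n$ rows and columns, put

$$\rho_M(\mathcal A)^2=\max\Big\{\Big\|\sum_k\mathcal A(H_k)\mathcal A(H_k)^T\Big\|,\ \Big\|\sum_k\mathcal A(H_k)^T\mathcal A(H_k)\Big\|\Big\}.$$

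Thus $\rho_M(\mathcal A)$ is the largest Hilbert–Schmidt norm of the maps $H\mapsto\mathcal A(H)x$ and $H\mapsto\mathcal A(H)^Tx$, over unit vectors $x$. Consequently, for any operator $\Pi$ on $(\mathcal L,\|\cdot\|_M)$,

$$\|\mathcal A(H)\|\le\rho_M(\mathcal A)\|H\|_M,\qquad \rho_M(\mathcal A\Pi)\le\rho_M(\mathcal A)\|\Pi\|.\tag{10}$$

Also, $\rho_M$ changes by at most a constant factor when $M$ does.

**Lemma 4.** *Let $M$ be fixed, with $h(M)\le1$.*

(a) *If $a$ is centered normal with covariance at most $r^2M^{-1}$, then*

$$[\,g_M(a)\,]\le Cr\sqrt L,\qquad [\,f_M(a)\,]\le Cr\sqrt{Lh(M)}.$$

(b) *Let $b$ be normal with mean $\bar b$ and covariance at most $r^2M$, and let $u$ be fixed. The operator $\mathcal T(H)=P_M(Hub^T)$ on $(\mathcal L,\|\cdot\|_M)$ satisfies*

$$[\,\|\mathcal T\|\,]\le g_M(M^{-1}\bar b)\,g_M(u)+Cr\sqrt L\,f_M(u).$$

(c) *Let $a$ and $b$ be jointly normal, each with covariance at most $r^2M$. Suppose that $Ea=0$ and $g_M(M^{-1}Eb)\le r$. Then, for fixed $\mathcal A$,*

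$$[\,\|\mathcal AP_M(ab^T-Eab^T)\|\,]\le Cr^2L\,\rho_M(\mathcal A).$$

*Proof.* Take $M=I$, drop the subscripts, and write $h_0=h(I)$.

(a) We have $E\Psi_a^T\Psi_a\preceq r^2I$ and $E\Psi_a\Psi_a^T\preceq r^2h_0I$. So (8) bounds $g(a)$.

The first term of $f(a)$ is the norm of the matrix $\Xi$ whose $l$th column stacks the vectors $H_lH_ka$, $k\le p$. For $\|K\|_F=1$, we have $\sum_kE\|KH_ka\|^2\le r^2h_0$. Hence $\|E\Xi^T\Xi\|\le r^2h_0$. For vectors $z_k$ with $\sum_k\|z_k\|^2=1$,

$$\sum_lE\Big(\sum_kz_k^TH_lH_ka\Big)^2\le r^2\sum_l\Big\|\sum_kH_kH_lz_k\Big\|^2\le r^2h_0\sum_{k,l}\|H_lz_k\|^2\le r^2h_0^2.$$

Hence $\|E\Xi\Xi^T\|\le r^2h_0^2$, and (8) bounds $f(a)$.

(b) The bilinear form of $\mathcal T$ is $(K,H)\mapsto b^TKHu$. The part coming from $\bar b$ has norm at most $g(\bar b)g(u)$. For the centered part, the two variances in (8) are at most

$$r^2\sup_K\sum_k\|KH_ku\|^2\quad\text{and}\quad r^2\sup_H\sum_k\|H_kHu\|^2\le r^2h_0g(u)^2.$$

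Both are at most $r^2f(u)^2$.

(c) For a fixed vector $z$, the coordinates of $P(az^T)$ are $\Psi_z^Ta$. They are normal with covariance at most $r^2g(z)^2I$. By (8) and (10),

$$[\,\|\mathcal AP(az^T)\|\,]\le Cr\sqrt L\,g(z)\rho(\mathcal A).\tag{11}$$

This handles the mean of $b$, so assume that $Eb=0$.

Let $(a',b')$ be an independent copy of $(a,b)$. By Jensen's inequality we may replace $ab^T-Eab^T$ by

$$ab^T-a'b'^T=\tfrac12(a+a')(b-b')^T+\tfrac12(a-a')(b+b')^T.$$

Each term on the right has the distribution of $ab'^T$. Now apply (11) conditionally on $b'$, and then part (a). ∎

### 6.3. Proof of Theorem 1

Put

$$\tau=\alpha/L^2,\qquad \eta=1/(\Lambda L^2),\qquad J=6L^2.$$

The hypothesis of the theorem is $h\le\eta^4$. Steps 1 and 2, together with any one repetition in Step 3, use at most $J$ copies. We index copies along one such sequence. Note that

$$J\sqrt{L/\Lambda}=6\tau/\sqrt L.\tag{12}$$

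Each use of Lemma 4 or (9) below is conditional on some $\mathcal F_j$, on the $\mathcal F_j$-measurable event that its hypotheses hold. We discard the event that the hypotheses hold but the variable exceeds $e$ times its moment bound. By (7), this event has probability at most $e^{-L}$. There are at most $CBJL$ such events, and one more arises from (20). Their total probability is at most $\delta$ when $C_0$ is large. We argue outside these events.

Define the nonrandom matrices $\bar M_t=V^*+2^{-t}(M_0-V^*)$. They satisfy

$$V^*\preceq\bar M_{t+1}\preceq\bar M_t\preceq2\bar M_{t+1},\qquad h(\bar M_t)\le h.$$

Let $j_t$ be the number of copies drawn when $M_t$ is defined, with $j_0=0$. We prove by induction that

$$|M_t-\bar M_t|_{\bar M_t}\le\eta,\tag{13}$$

$$g_{M_t}\{M_t^{-1}(\mu_{j_t}-m_t)\}\le\tau/2.\tag{14}$$

Both hold at $t=0$.

**Part 1: attached vectors and conditional means.** Assume (13) up to index $t$, and use coordinates in which $\bar M_t=I$. For every copy $j$ drawn with one of $M_0,\ldots,M_t$, we have, using (6),

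$$\Gamma_j\preceq V^*\preceq I,\qquad \Omega_j^{-1}\preceq\frac2\Lambda I,\qquad W_j\preceq\frac{2J}\Lambda I,\qquad \Gamma_{j-1}-\Gamma_j\preceq\frac2\Lambda I.\tag{15}$$

Suppose that copy $j$ is drawn with $M_{t-1}$ or $M_t$, so that $\Omega_j\preceq C\Lambda I$. Write

$$u_j=\sum_{i<j}\Omega_i^{-1}\xi_i-W_{j-1}\xi_j.$$

Given $\mathcal F_{i-1}$, the $i$th summand is centered normal with covariance at most $2I/\Lambda$. Given $\mathcal F_{j-1}$, the last term is centered normal with covariance at most $CJ^2I/\Lambda$. Apply Lemma 4(a) to each term, with the nonrandom matrix $\bar M_t$. By (12),

$$g_{\bar M_t}(u_j)\le C\tau/\sqrt L,\qquad f_{\bar M_t}(u_j)\le C\tau\sqrt{h/L}.$$

Lemma 3 is deterministic, so it applies even though $M_t$ and $u_j$ are dependent. It gives

$$g_{M_t}(u_j)\le\tau,\qquad f_{M_t}(u_j)\le\tau\eta.\tag{16}$$

Now assume (14) at index $t$ as well. For $i>j_t$, the matrix $M_t$ is $\mathcal F_{i-1}$-measurable. By (6) and (15), Lemma 4(a) gives

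$$g_{M_t}\{M_t^{-1}(\mu_i-\mu_{i-1})\}\le C\sqrt{L/\Lambda}.$$

Summing these bounds and using (12), we obtain

$$g_{M_t}\{M_t^{-1}(\mu_j-m_t)\}\le\tau\tag{17}$$

for every $j$ from $j_t$ to the last copy drawn with $M_t$.

**Part 2: one sweep.** Consider a sweep with $(M_t,m_t)$ whose $i$th pair of copies is $x_j,x_{j+1}$. Given $\mathcal F_j$, the vector $x_{j+1}-m_t$ is normal with mean $\mu_j-m_t$ and covariance at most $2\Lambda M_t$. By Lemma 4(b), (16) and (17),

$$\|\mathcal T_i\|\le C\tau^2+C\sqrt{\Lambda L}\,\tau\eta\le\tau.$$

Hence $\|\Pi_i\|\le\tau^i$.

Since $V^*-V_0=P_{M_0}(V^*-M_0)$, we have $\|V^*-V_0\|_{M_0}\le\sqrt n$. Also $M_t\succeq M_0/(2\kappa)$. The remainder in (1) therefore satisfies

$$\|\Pi_L(V^*-V_0)\|_{M_t}\le2\kappa\sqrt n\,\tau^L\le\tau.\tag{18}$$

Next condition on $\mathcal F_{j-1}$. By (5), (15) and (17), the vectors $a=x_j-V^*u_j$ and $b=x_{j+1}-m_t$ satisfy the hypotheses of Lemma 4(c) with $r^2=C\Lambda$. By Lemma 1, $U_i=P_{M_t}(ab^T-Eab^T)$.

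Let $\mathcal A$ be a map determined before the sweep begins. Lemma 4(c), applied to $\mathcal A\Pi_{i-1}$, gives

$$\|\mathcal A(\Pi_{i-1}U_i)\|\le C\Lambda L\,\tau^{i-1}\rho_{M_t}(\mathcal A).$$

Together with (1), (10) and (18), this yields

$$\|\mathcal A\{\text{Sweep}(M_t,m_t)-V^*\}\|\le C\Lambda L\,\rho_{M_t}(\mathcal A).\tag{19}$$

We use (19) for one map in each sweep.

**Part 3: the induction step.** Apply (19) to $V'$ with $\mathcal A(H)=M_t^{-1/2}HM_t^{-1/2}$. Here $\rho_{M_t}(\mathcal A)^2=h(M_t)\le9h$, so

$$|V'-V^*|_{M_t}\le C\Lambda L\eta^2=C\eta/L.$$

Since $M_{t+1}-\bar M_{t+1}=(1-2^{-t-1})(V'-V^*)$, this proves (13) at index $t+1$.

Now put $M=M_{t+1}$, $j=j_{t+1}$ and $u=u_{j+1}$. By (5),

$$\mu_j-m_{t+1}=V^*W_j(x_{j+1}-\mu_j)-(V''-V^*)u.$$

Given $\mathcal F_j$, the first term is centered normal with covariance at most $CJ^2M/\Lambda$. By Lemma 4(a) and (12), it contributes at most $\tau/4$ to (14).

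For the second term, take a basis $H_k$ that is orthonormal for $M$, and define

$$\mathcal A(D)=M^{-1/2}(H_1M^{-1}Du,\ldots,H_pM^{-1}Du).$$

This map is determined before the sweep that produces $V''$, and $\|\mathcal A(D)\|=g_M(M^{-1}Du)$. In coordinates with $M=I$,

$$\Big\|\sum_k\mathcal A(H_k)^T\mathcal A(H_k)\Big\|=\sup_K\|K\Psi_u\|_F^2,\qquad \sum_k\mathcal A(H_k)\mathcal A(H_k)^T=\sum_lH_l\Psi_u\Psi_u^TH_l.$$

Hence $\rho_M(\mathcal A)\le f_M(u)$.

Bound (16) used only (13), so it is available at index $t+1$. Thus $\rho_{M_t}(\mathcal A)\le C\tau\eta$. By (19), the second term contributes at most $C\Lambda L\tau\eta=C\tau/L\le\tau/4$. This proves (14) at index $t+1$ and completes the induction.

**Part 4: averaging the final sweeps.** From now on use coordinates with $V^*=I$, and put $M=M_L$ and $m=m_L$. The bounds (15) also hold in these coordinates. Since $2^{-L}\kappa\le\eta$, we have $\|M-I\|\le3\eta$.

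By (19) and Lemma 3, each repetition in Step 3 has error at most $C\Lambda L\sqrt{h(V^*)}$ in operator norm. So does their average, which proves (3).

To prove (2), let $\phi(\sum_k\theta_kQ_k)=c^T\theta$. After rescaling $c$, we may write $\phi(H)=\operatorname{tr}(KH)$ with $K\in\mathcal L$ and $\|K\|_F=1$. Then

$$\operatorname{se}(c)=\sqrt2,\qquad c^T(\theta^{\rm or}-\theta^*)=w^TKw-\operatorname{tr}K.$$

Consider one repetition, with $i$th pair of copies $x_j,x_{j+1}$. By (5),

$$U_i^\circ:=E(U_i\mid w,\mathcal F_{j-1})=P_M\{(I+W_{j-1})(w-\mu_{j-1})(w-m)^T-I\}.$$

Lemma 4(c) applies to $U_i^\circ$, given $\mathcal F_{j-1}$, with $r=C$. Therefore

$$\sum_{i\ge2}|\phi(\Pi_{i-1}U_i^\circ)|\le CL\tau.$$

Multiply $\phi\{\Pi_{i-1}(U_i-U_i^\circ)\}$ by the indicator of the following $\mathcal F_{j-1}$-measurable event: (13) holds for all $t$, (17) holds for $\mu_{j-1}$ with $t=L$, and $\|\Pi_{i-1}\|\le1$. Outside the discarded events, all these indicators equal one.

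List the resulting $BL$ variables $D_l$ one repetition after another. They are martingale differences for the filtration generated by $w$ and all copies drawn so far. By Lemma 4(c) and Jensen's inequality, $[D_l]\le C\Lambda L$. Burkholder's (1973) inequality, with Minkowski's inequality, gives $[\sum_lD_l]\le CL(\sum_l[D_l]^2)^{1/2}$. Hence

$$\Big[B^{-1}\sum_lD_l\Big]\le CL^{5/2}\Lambda/\sqrt B\le\tau.\tag{20}$$

The matrix $U_1^\circ$ is the same in all repetitions. Combining the last two displays with (1), (7) and (18), we get

$$|c^T(\widehat\theta-\theta^*)-\phi(U_1^\circ)|\le CL\tau.\tag{21}$$

**Part 5: comparison with the oracle.** Let $H_\phi\in\mathcal L$ represent $\phi$ in $\langle\cdot,\cdot\rangle_M$, and put $K_M=M^{-1}H_\phi M^{-1}$. Then $\phi(P_MS)=\operatorname{tr}(K_MS)$ for every $S$, and $P_IK_M=K$. Since $\|H_\phi\|_F\le C$ and $\|K_M-H_\phi\|_F\le C\eta$, it follows that $\|K_M-K\|_F\le C\eta$.

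Let $j$ be the number of copies drawn before Step 3, and put $\zeta=w-\mu_j$. Define

$$S=K_M(I+W_j)-K,\qquad z=(I+W_j)K_M(\mu_j-m)-2K\mu_j.$$

Using $(I+W_j)\Gamma_j=I$, we obtain

$$\begin{aligned}\phi(U_1^\circ)-(w^TKw-\operatorname{tr}K)={}&\{\zeta^TS\zeta-\operatorname{tr}(S\Gamma_j)\}+z^T\zeta\\&-\{\mu_j^TK\mu_j-\operatorname{tr}(K(I-\Gamma_j))\}.\end{aligned}\tag{22}$$

We have $\|S\|_F\le C(\eta+J/\Lambda)\le\tau$, and (17) gives $\|K_M(\mu_j-m)\|\le C\tau$. Put $\Delta_i=\mu_i-\mu_{i-1}$. Applying (9) to each $K\Delta_i$, with (6), (12) and (15), gives $\|K\mu_i\|\le\tau$ for all $i\le j$. Thus $\|z\|\le C\tau$. By (9), applied given $\mathcal F_j$, the first two terms of (22) are at most $CL\tau$ in absolute value.

The last bracket in (22) equals

$$\sum_{i\le j}\big\{2\mu_{i-1}^TK\Delta_i+\Delta_i^TK\Delta_i-\operatorname{tr}(K(\Gamma_{i-1}-\Gamma_i))\big\}.$$

By (6) and (9), its absolute value is at most $CJ(\tau\sqrt{L/\Lambda}+L/\Lambda)\le\tau$.

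With (21), we conclude that $|c^T(\widehat\theta-\theta^{\rm or})|\le CL\tau=C\alpha/L\le\alpha$. This proves (2). ∎

### 6.4. Proof of Theorem 2

Here $L\asymp\log(n\kappa)$, so Theorem 1 applies for large $n$. The right side of (3) is at most $\eta=\alpha^2L^{-12}$. On that event, $\widehat{\operatorname{se}}(c)/\operatorname{se}(c)\in[1-\eta,1+\eta]$ for all $c\ne0$.

As in Part 4, the standardized oracle error is

$$Y_c=2^{-1/2}\sum_i\lambda_i(\chi_i^2-1),$$

where the $\chi_i^2$ are independent chi-squared variables with one degree of freedom and the $\lambda_i$ are the eigenvalues of $K$. We have $\sum_i\lambda_i^2=1$. Since $K$ can be included in an orthonormal basis of $\mathcal L$, we also have $\max_i\lambda_i^2\le h$. Lyapunov's theorem and (2) now give (a).

For (b), the inequality $-\frac12\log(1-2x)-x\le x^2/(1-2|x|)$, valid for $|x|<1/2$, and Chernoff's bound give

$$P(\pm Y_c>\sqrt{2x}+\sqrt{2h}\,x)\le e^{-x}.$$

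For the null effects take $\sqrt{2x}=\sqrt{2\log q}+a_n/2$. For the true effects take $\sqrt{2x}=\sqrt{2\log s}+a_n/2$. In both cases $x=O(\log n)$, so $\sqrt h\,x\to0$.

Apply (2) to $e_1,\ldots,e_q$. With probability at least $1-2e^{-a_n^2/8}-q/n^2$,

$$\max_{k\notin\mathfrak M_0}\frac{\widehat\theta_k}{\operatorname{se}(e_k)}\le\sqrt{2\log q}+\frac{a_n}2+o(1),\qquad \min_{k\in\mathfrak M_0}\frac{\widehat\theta_k}{\operatorname{se}(e_k)}\ge\sqrt{2\log q}+\frac{3a_n}2-o(1).$$

Since $q\le n$ and $\eta\sqrt{\log n}\to0$, part (b) follows. ∎

### 6.5. Proof of Theorem 3

The true variances are $2$ and $4/3$, so $\kappa=3/2$. Lemma 2(c) gives $h\le1/R$, and $R\asymp n^{1-b}$. Thus Theorem 2 applies.

For $k<q$, let $s_{1k}$ be $1/2$ times the mean squared response of the first group of $R$ subjects. Let $s_{2k}$ be $3/2$ times that of the second group. These statistics are independent, with $s_{ik}\sim v_{ik}\chi_R^2/R$, where

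$$v_{1k}=(1+\theta_k)/2,\qquad v_{2k}=v_{1k}+1+\Delta,\qquad \Delta=\theta_q/2.$$

At the truth, $(v_{1k},v_{2k})=(1,2)$. Each $k$ contributes efficient information $1/\operatorname{var}(s_{2k}-s_{1k})=R/10$ about $\Delta$. This gives $\operatorname{se}(e_q)^2=80/n$. For $k<q$, the unbiased estimate $2s_{1k}-1$ shows that $\operatorname{se}(e_k)^2\le8/R$, so the signal condition of Theorem 2(b) also holds.

*Localization.* REML minimizes $\sum_k\sum_{i=1}^2\psi(s_{ik}/v_{ik})$, where $\psi(x)=x-1-\log x$. Put $r_n=R^{-1/3}$. With probability tending to one, every $s_k=(s_{1k},s_{2k})$ is within $r_n$ of $(1,2)$.

On this event the minimum is $O(qr_n^2)$. Some $k$ therefore contributes $O(r_n^2)$, which forces $\widetilde\Delta=O(r_n)$. Each $\widetilde v_{1k}$ minimizes its own term given $\widetilde\Delta$, and that term is $O(r_n^2)$ at $v_{1k}=1$. Hence $\widetilde v_{1k}=1+O(r_n)$ uniformly in $k$. In particular, the REML standard errors are consistent in ratio.

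*Likelihood equations.* Dropping the index $k$, the equation for $v_1$ is

$$\frac{s_2-v_2}{v_2^2}=-\frac{s_1-v_1}{v_1^2}=:\lambda,\qquad\text{so that}\qquad \lambda=\frac{s_2-s_1-1-\Delta}{v_1^2+v_2^2}.$$

By the implicit function theorem, $\lambda=\lambda(s,\Delta)$ is smooth near $((1,2),0)$, with $\partial\lambda/\partial\Delta=-1/5$ at that point.

Let $\bar\lambda(\Delta)$ be the average of the $\lambda(s_k,\Delta)$. Optimality over $\Delta\ge0$ requires $\bar\lambda(\widetilde\Delta)\le0$, with equality if $\widetilde\Delta>0$. Whenever $\bar\lambda(0)>0$, we therefore have

$$\widetilde\theta_q=2\widetilde\Delta=\{10+o(1)\}\bar\lambda(0).\tag{23}$$

*The mean of $\lambda(s,0)$.* Cut $\lambda$ off smoothly outside a neighborhood of $(1,2)$. Put

$$z_1=s_1-1,\qquad z_2=s_2-2,\qquad d=z_2-z_1,\qquad z=(4z_1+z_2)/5,\qquad t=v_1-1.$$

At $\Delta=0$, the equations become $\lambda=d\,\omega(t)$ and $t=z+d\{\pi(t)-1/5\}$, where

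$$\omega(t)=\frac1{5+6t+2t^2}=\frac15-\frac{6t}{25}+\frac{26t^2}{125}+O(t^3),$$

$$\pi(t)=(1+t)^2\omega(t)=\frac15+\frac{4t}{25}-\frac{9t^2}{125}+O(t^3).$$

Substitution gives, for some constants $c_1$ and $c_2$,

$$\lambda=\frac d5-\frac{6\,dz}{25}-\frac{24\,d^2z}{625}+\frac{26\,dz^2}{125}+\frac{262\,d^2z^2}{3125}+c_1d^3z+c_2dz^3+O(|d|^5+|z|^5).$$

The variables $z_1$ and $z_2$ have variances $2/R$ and $8/R$, and third moments $8/R^2$ and $64/R^2$. Thus $Ed=Edz=0$, and

$$Ed^2z=\frac{96}{5R^2},\qquad Edz^2=-\frac{64}{25R^2},\qquad Ed^2z^2=\frac{16}{R^2}+O(R^{-3}).$$

Both $Ed^3z$ and $Edz^3$ are $O(R^{-3})$. Hence

$$E\lambda=\frac{-2304-1664+4192}{3125R^2}+O(R^{-5/2})=\frac{224}{3125R^2}+O(R^{-5/2}).$$

Finally, $\operatorname{var}\bar\lambda(0)=O(1/n)$, and $n^{-1/2}=o(R^{-2})$ because $b>3/4$. So $\bar\lambda(0)=\{224/3125+o_p(1)\}R^{-2}$, and (23) gives the stated expansion. The standardized estimate has order $\sqrt n/R^2\asymp n^{2b-3/2}$, which exceeds the threshold in (4) for large $n$. ∎
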